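# Online Learning of Pure States is Easier than Mixed States at Exponential Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning of a quantum state, a learner predicts the acceptance probabilities of adversarially chosen measurements. Meyer, Adhikary, Guo and Rebentrost argued that pure and mixed states are equally hard in this model by comparing their sequential fat-shattering dimensions. We determine how far this equivalence extends. For states of rank at most $r$ in dimension $N$, with all two-outcome measurements allowed, we find the sequential fat-shattering dimension up to absolute constants at every scale $\delta\le 1/2$. It equals
$$(2+o(1))\,\delta^{-2}\ln\big(N\delta^2\min\{r,1/\delta\}\big)$$
whenever $\delta\to0$ and the logarithm tends to infinity. It follows that their pure-state lower bound is optimal throughout its range and cannot be extended to the endpoint of that range. Inside the range, mixed states have exponentially larger dimension. We also determine the minimax regret under squared loss, up to absolute constants, for every $N$, $r$ and horizon $T$, when the learner sees each measurement before predicting. The sharp lower bounds come from a deterministic walk through the density matrices.

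## 1 Introduction

A quantum state of rank $r$ in dimension $N=2^n$ has on the order of $Nr$ real parameters, and the cost of tomography grows with this number (Haah et al., 2016). Predicting measurement outcomes can be much cheaper (Aaronson, 2007), even when an adversary presents the measurements one at a time. In that online setting, Aaronson et al. (2018) obtained regret $O(\sqrt{nT})$ over $T$ rounds. They also bounded the sequential fat-shattering dimension at scale $\delta$ by $O(n/\delta^2)$. This dimension counts the adaptively chosen yes-or-no questions about a state that can be answered in every possible way with gap $\delta$. Neither bound involves the rank.

Meyer et al. (2025) investigated whether purity helps. At scale $\delta=2^{-n/\eta}$, for every fixed $\eta<2$, they proved that pure states have dimension $\Omega(n/\delta^\eta)$. The excluded value $\eta=2$ would match the upper bound for mixed states. For squared loss they state the regret bound $\Omega(\sqrt{nT})$ for $T\le4^n$, and they raise the possibility of improving it. This leaves the following question.

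> *Can the remaining gap between pure and mixed states be closed?*

It **cannot**. The table gives both dimensions at scale $\delta=2^{-n/\eta}$, for fixed $\eta$ and $n\to\infty$. Its implicit constants may depend on $\eta$.

| | Pure states | Mixed states |
|---|---|---|
| $\eta>2$ | $(2\ln2+o(1))(1-\frac2\eta)\,n/\delta^2$ | $(2\ln2+o(1))(1-\frac1\eta)\,n/\delta^2$ |
| $\eta=2$ | $\Theta(2^n)$ | $(\ln2+o(1))\,n2^n$ |
| $1<\eta<2$ | $\Theta(n2^n)$ | $(2\ln2+o(1))(1-\frac1\eta)\,n/\delta^2$ |
| $\eta=1$ | $\Theta(n2^n)$ | $\Theta(4^n)$ |
| $0<\eta<1$ | $\Theta(n2^n)$ | $\Theta(n4^n)$ |

Since $n/\delta^\eta=n2^n$, the bound of Meyer et al. is optimal for every $\eta<2$, and its extension to $\eta=2$ is false. For $\eta>2$ the orders agree, but the ratio of the two dimensions tends to $(\eta-2)/(\eta-1)<1$.

### 1.1 Main Contributions

All results allow arbitrary two-outcome measurements.

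**The dimension at every rank and scale:** Theorem 4.1 gives the order of the sequential fat-shattering dimension for all $N$, $r$ and $\delta\le1/2$. It gives the leading constant when $\delta\to0$ and $N\delta^2\min\{r,1/\delta\}\to\infty$. To leading order in that regime, mixed states on $n$ qubits behave like pure states on $n+\log_2(1/\delta)$ qubits.

**Minimax regret under squared loss:** Theorem 5.1 gives the order of the regret for all $N$, $r$ and $T$. The learner may either see the measurement first or commit in advance to a mixed state. This answers the squared-loss question of Aaronson et al. (2018, Section 6). For a learner who sees the measurement first, the regret is $(1+o(1))\sqrt{TL/2}$ with $L=\ln(N\min\{r,T^{1/4}\}/\sqrt T)$, provided $L\to\infty$ and $L=o(T)$.

**A construction that needs adaptivity:** Both sharp lower bounds come from Theorem 3.3. For mixed states with $1<\eta<2$, it exceeds what any fixed list of measurements can achieve by a factor $\Omega(n)$ (Corollary 5.2).

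### 1.2 Related Works

**Existing lower bounds:** The familiar bound $\Omega(n/\delta^2)$ comes from classical random access codes (Ambainis et al., 1999; Aaronson, 2007), which require that $\delta$ not be too small. Liu (2026) recently found the leading constant for classical codes of logarithmic length. His result implies the lower bound in the top left entry of the table. A classical code with $N$ messages stores fewer than $N$ bits, so these codes do not give the right-hand column.

**Existing upper bounds:** The bound $O(n/\delta^2)$ rests on the entropy argument of Nayak (1999). Hopkins et al. (2022) improved that argument for pure-state random access codes by placing many copies of the state in the symmetric subspace. They also combined rank reduction (Barvinok, 1995; Pataki, 1998) with purification. Our upper bound on the dimension uses these ideas, adapted to trees and tuned for the leading constant. The principal new ingredient is the matching lower bound, whose walk is inspired by the discrepancy algorithms of Beck and Fiala (1981) and Levy et al. (2017).

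**Regret:** Bansal and Liu (2026) obtain tight regret for structured measurements and general convex Lipschitz losses. Their lower bound uses absolute losses, so it does not determine the squared-loss regret. Gerchinovitz and Yu (2014) found a transition like that of Theorem 5.1(a) for regression on the classical $\ell_1$ ball. Our learner runs matrix exponential weights (Tsuda et al., 2005) on the symmetric subspace, which takes the place of their Maurey-type discretization. Purity is also known to help in the bandit model, where the learner chooses the measurements (Lumbreras et al., 2024).

## 2 Preliminaries

Throughout, $N\ge2$ and $1\le r\le N$ are integers, and $D=Nr$. The letters $c,C$ denote positive absolute constants whose values may change. Implicit constants are absolute unless a parameter is declared fixed.

### 2.1 Quantum States and Measurements

Let $\mathcal C_{N,r}$ be the set of $N\times N$ density matrices of rank at most $r$. The cases $r=1$ and $r=N$ give the pure and the mixed states. A two-outcome measurement is a matrix $0\preceq E\preceq I$. We often use the corresponding **observable** $A=2E-I$. In this paper an observable is always Hermitian with $\|A\|\le1$.

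The following two facts are standard.

**Lemma 2.1.**

*(a) Given a state $\rho$ and $m$ observables, some state of rank at most $\min\{\operatorname{rank}\rho,\sqrt{m+1}\}$ has the same $m$ expectation values.*

*(b) Let $Mb\le N$. For an observable $A$ on $\mathbb C^M$, put $\hat A=(A\otimes I_b)\oplus0$ on $\mathbb C^N$. For every state $\rho$ on $\mathbb C^M$ of rank at most $br$, some $\hat\rho\in\mathcal C_{N,r}$ satisfies $\operatorname{Tr}(\hat A\hat\rho)=\operatorname{Tr}(A\rho)$ for all $A$.*

*Proof.* For (a), take an extreme point of the set of states supported within the support of $\rho$ and having the given expectations. Suppose its rank $s$ satisfies $s^2>m+1$. Then some nonzero Hermitian matrix on its support is orthogonal to $I$ and to all $m$ observables. Small perturbations in both directions along this matrix contradict extremality.

For (b), split the spectral decomposition of $\rho$ into at most $r$ groups of at most $b$ terms. Purify each group in $\mathbb C^M\otimes\mathbb C^b$ and add the results. ∎

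### 2.2 Online Learning of Quantum States

In round $t\le T$ the adversary reveals $E_t$. The learner then selects a state $\omega_t$ and predicts $\hat y_t=\operatorname{Tr}(E_t\omega_t)$. Finally the adversary reveals $y_t\in[0,1]$. The **minimax regret under squared loss** is
$$\mathcal V_T(N,r)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \mathbb E\Big[\sum_{t=1}^T(\hat y_t-y_t)^2-\min_{\rho\in\mathcal C_{N,r}}\sum_{t=1}^T(\operatorname{Tr}(E_t\rho)-y_t)^2\Big].$$

This is the order of play described in the text of Meyer et al. (2025, Section 2.2). Requiring $\omega_t$ to be pure changes nothing, because pure states realize every value between the extreme eigenvalues of $E_t$. In the **commit-first** variant of Aaronson et al. (2018), the learner selects a state of any rank before seeing $E_t$.

### 2.3 Sequential fat-shattering dimension

**Definition 2.2** (Rakhlin et al., 2015). A tree of depth $m$ assigns an observable $A_t$ and a threshold $u_t$ to each prefix $(\epsilon_1,\dots,\epsilon_{t-1})\in\{\pm1\}^{t-1}$, for $t\le m$. It is *$\delta$-shattered* by $\mathcal C_{N,r}$ if every $\epsilon\in\{\pm1\}^m$ has a witness $\rho_\epsilon\in\mathcal C_{N,r}$ with
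$$\epsilon_t\big(\operatorname{Tr}(A_t\rho_\epsilon)-u_t\big)\ge\delta\qquad\text{for all }t\le m.$$
The largest such depth is $\operatorname{sfat}_\delta(N,r)$. Requiring $A_t$ and $u_t$ to depend only on $t$ gives $\operatorname{fat}_\delta(N,r)$.

In terms of $E_t=(I+A_t)/2$ the margin is $\delta/2$, which is the normalization of Meyer et al.

Our bounds involve the function
$$L(x)=\ln\frac{N\min\{r,\sqrt x\}}{x}=\min\Big\{\ln\frac Dx,\ \ln\frac N{\sqrt x}\Big\},\qquad x\ge1.$$
It is decreasing and at most $\ln N$. It also satisfies
$$L(ax)\ge L(x)-\ln a\quad(a\ge1),\qquad L(x)\ge\tfrac12\ln(D/x)\quad(x\le D).\tag{1}$$

## 3 Lower Bounds for States of Bounded Rank

We construct two trees. The first is suited to scales below $D^{-1/2}$ and the second to scales above it.

**Intuition of proofs:** At fine scales, the adversary repeatedly cuts the set of consistent states while keeping track of its volume.

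At coarser scales, the adversary keeps a single consistent state, starting from the maximally mixed one. Each answer moves this state in a direction that preserves all earlier expectation values. A good direction exists as long as the spectrum is spread over many more than $\sqrt m$ dimensions, where $m$ is the number of constraints. The square root appears because $f$ nearly equal eigenvalues allow $f^2$ independent Hermitian perturbations. A classical distribution would allow only $f$.

### 3.1 Fine scales: the Median tree

The Halving tree of Meyer et al. bisects the range of one expectation value. The Median tree selects, at each node, a Pauli expectation that is still widely spread over the consistent states, and cuts at its median.

**Theorem 3.1.** *For all $N$, $r$ and $\delta>0$,*
$$\operatorname{sfat}_\delta(N,r)\ge cD\ln\frac{c}{D\delta^2}.$$

The proof is in Appendix A.

### 3.2 Coarse scales: the Reflection tree

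A step of the walk replaces $\rho$ by $\rho^{1/2}(I+sS)\rho^{1/2}$, where $S$ is the observable at the current node. This changes the expectation of $S$ by $s\operatorname{Tr}(S\rho^{1/2}S\rho^{1/2})$. The last trace would equal $1$ if $S$ were a reflection commuting with $\rho$. The next lemma finds an almost equally good $S$ subject to linear constraints.

**Lemma 3.2.** *Let $\rho$ be a state, let $B_1,\dots,B_q$ be Hermitian, and let $\theta>0$ and $0<\kappa<1$. Let $w$ be the sum of the eigenvalues of $\rho$ that exceed $\theta$. There is an observable $S$ with $\operatorname{Tr}(SB_i)=0$ for all $i$ and*
$$\operatorname{Tr}(S\rho^{1/2}S\rho^{1/2})\ge1-w-\kappa-\theta\sqrt{q/\kappa}.$$

The proof is in Appendix B.

The resulting tree accepts real-valued answers and realizes them exactly. An answer $s$ costs
$$J(s)=\frac{(1+s)\ln(1+s)+(1-s)\ln(1-s)}2=\sum_{j\ge1}\frac{s^{2j}}{2j(2j-1)}.$$
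We have $J(s)\ge s^2/2$, and $J(s)\le(1+s^2)s^2/2$ for $|s|\le1/2$.

**Theorem 3.3.** *Let $m\ge1$ and $L=L(m)\ge3$. There are observables $A_t=A_t(\xi_1,\dots,\xi_{t-1})$ on $\mathbb C^N$, for $t\le m$, with the following property. Whenever $\xi\in[-\frac12,\frac12]^m$ satisfies*
$$\sum_{t=1}^mJ(\xi_t)\le L-14\sqrt{L\ln L},\tag{2}$$
*some $\rho_\xi\in\mathcal C_{N,r}$ has $\operatorname{Tr}(A_t\rho_\xi)=\xi_t$ for every $t$.*

The proof is in Appendix C. Taking $\xi_t=\pm\delta$ gives a $\delta$-shattered tree with all thresholds zero, provided $mJ(\delta)$ fits the budget (2).

## 4 Pure States are Easier than Mixed States at Exponential Precision

Together, the two trees are optimal at every scale.

**Theorem 4.1.** *Let $0<\delta\le1/2$ and $D=Nr$.*

*(a) For all $N$ and $r$,*
$$\operatorname{sfat}_\delta(N,r)=\begin{cases}\Theta\big(\delta^{-2}\ln(eD\delta^2)\big)&\text{if }D\delta^2\ge1,\\[2pt]\Theta\big(D\ln\frac e{D\delta^2}\big)&\text{if }D\delta^2\le1.\end{cases}$$

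*(b) If $L=L(\delta^{-2})=\ln(N\delta^2\min\{r,1/\delta\})$ is at least $3$, then*
$$\operatorname{sfat}_\delta(N,r)=\frac{2L}{\delta^2}\Big(1+O\Big(\delta^2+\sqrt{\tfrac{\ln L}L}\Big)\Big).$$

The proof is in Appendix D. Substituting $r=1$ and $r=N$ gives the table of Section 1. In the range of part (b), $L=\ln(N\delta^2)$ for pure states and $L=\ln(N\delta)$ for mixed states. Raising the rank beyond $1/\delta$ has no effect on the leading term.

**Corollary 4.2.** *Let $N=2^n$ with $n\to\infty$, and consider the ratio $\operatorname{sfat}_\delta(N,1)/\operatorname{sfat}_\delta(N,N)$. It tends to $1$ if $\delta\to0$ and $\ln(1/\delta)=o(n)$. If $\delta=2^{-n/\eta}$ with $\eta$ fixed, then the ratio*

- *tends to $(\eta-2)/(\eta-1)$ for $\eta>2$;*
- *is $\Theta(1/n)$ for $\eta=2$;*
- *is $2^{-\Omega(n)}$ for $0<\eta<2$.*

## 5 Extensions

### 5.1 Regret under squared loss

Because the Reflection tree accepts real answers, the adversary can repeat a measurement with random labels and then choose an answer proportional to their sum. This gives the correct leading constant for the regret.

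**Theorem 5.1.** *Let $D=Nr$.*

*(a) For all $N$, $r$ and $T\ge1$,*
$$\mathcal V_T(N,r)=\begin{cases}\Theta\big(\min\big\{T,\sqrt{T\ln(eD^2/T)}\big\}\big)&\text{if }T\le D^2,\\[2pt]\Theta\big(D\ln(eT/D^2)\big)&\text{if }T\ge D^2.\end{cases}$$
*The same orders hold in the commit-first variant.*

*(b) Let $L=L(\sqrt T)=\ln(N\min\{r,T^{1/4}\}/\sqrt T)$. Along any sequence of parameters with $L\to\infty$ and $L/T\to0$,*
$$\mathcal V_T(N,r)=(1+o(1))\sqrt{TL/2}.$$

The proof is in Appendix E.

At horizon $T=2^{\tau n}$ with $0<\tau<2$ fixed, both classes have regret $\Theta(\sqrt{nT})$. The ratio of pure to mixed regret tends to $\sqrt{(4-2\tau)/(4-\tau)}$.

At $T=4^n$, pure states have regret $\Theta(\sqrt T)$ and mixed states have regret $\Theta(\sqrt{nT})$. For the order of play in Section 2.2, the squared-loss bound in Corollary 4.2 of Meyer et al. therefore fails at the end of its stated range. At $T=16^n$ the two regrets are $\Theta(n2^n)$ and $\Theta(4^n)$.

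### 5.2 Measurements fixed in advance

In the trees of Meyer et al., the measurement depends only on the depth of the node. In the Reflection tree it depends on the earlier answers. Known cases of the Matrix Spencer conjecture limit what is possible when measurements and thresholds are fixed in advance, as Liu (2026) observed for random access codes. Comparing the two settings gives a separation.

**Corollary 5.2.** *Fix $1<\eta<2$, and let $N=2^n$ and $\delta=2^{-n/\eta}$. Then $\operatorname{fat}_\delta(N,N)=O(1/\delta^2)$, whereas $\operatorname{sfat}_\delta(N,N)=\Theta(n/\delta^2)$.*

The proof is in Appendix F.

There is also a coding interpretation. A *serial encoding* (Ambainis et al., 1999) lets the decoder of each bit know the preceding bits. Fix a large constant $B$, and require success probability $\frac12(1+B/\sqrt m)$ for each of $m$ bits. Theorem 3.3 with $r=N$ gives a serial encoding into $\frac12\log_2m+O(B^2)$ qubits. By Appendix F, a random access code needs $(1-o(1))\log_2m$ qubits. So the communication lower bound that Hopkins et al. (2022, Conjecture 1.4) proposed as a route to Matrix Spencer does not extend to serial encodings.

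## 6 Conclusion and Limitations

**Rank and precision:** The order of the sequential fat-shattering dimension depends on $N$ and $r$ only through $Nr$, as does the order of the squared-loss regret. The leading constants separate pure from mixed states even at exponential scales where the orders agree. We have not determined those constants when $L$ stays bounded.

**Losses and protocols:** Our regret bounds concern squared loss, and they are consistent with the bound $\Omega(\sqrt{nT})$ for pure states under absolute loss. We do not treat a learner who must commit to a *pure* state before seeing the measurement, which is the restriction imposed by the displayed minimax formula of Meyer et al.

**Efficiency:** The Reflection tree uses unrestricted measurements, and our learner works in a very large symmetric subspace. We make no claim of computational efficiency for either.

## A Proof of Theorem 3.1

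**Lemma A.1.** *There are an integer $d\in[D/16,D]$, observables $P_1,\dots,P_d$ on $\mathbb C^N$, and a convex body $V\subset\mathbb R^d$ with $\operatorname{vol}(V)^{1/d}\ge c/\sqrt D$, such that every $x\in V$ equals $(\operatorname{Tr}(P_i\rho))_{i\le d}$ for some $\rho\in\mathcal C_{N,r}$.*

*Proof.* If $D<8$, take $d=1$, $V=[-1,1]$, and an observable having both $1$ and $-1$ as eigenvalues.

Otherwise let $M\ge2$ be the largest power of two with $M^2\le D/2$, and put $d=M^2-1$. Then $d\in[D/16,D]$. We have $M\lceil M/r\rceil\le N$, because this product is $M$ when $M\le r$ and is at most $2M^2/r$ otherwise. By Lemma 2.1(b), it suffices to work with arbitrary states on $\mathbb C^M$.

Let $P_0=I,P_1,\dots,P_d$ be the Pauli matrices on $\mathbb C^M$, and let
$$V=\Big\{x:\ I+\sum_{i\ge1}x_iP_i\succeq0\Big\}.$$
For $x\in V$, the state $(I+\sum_ix_iP_i)/M$ has expectation vector $x$.

Let the $g_i$ be independent standard Gaussians. The matrix $M^{-1/2}\sum_{i\ge0}g_iP_i$ is a standard Gaussian Hermitian matrix, whose expected norm is $O(\sqrt M)$. Jensen's inequality gives $\mathbb E\|\sum_{i\ge1}g_iP_i\|\le CM$. Hence $(g_1,\dots,g_d)/(2CM)$ lies in $V$ with probability at least $1/2$. Its density is at most $(2CM)^d$, so $\operatorname{vol}(V)\ge\frac12(2CM)^{-d}$. ∎

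*Proof of Theorem 3.1.* Let $W\subseteq V$ be a convex body with $\operatorname{vol}(W)^{1/d}\ge4e\delta$, and let $X$ be uniform on $W$. Differential entropy $h$ is subadditive, so some coordinate has $h(X_i)\ge\ln(4e\delta)$.

The density $f$ of $X_i$ is log-concave. Every log-concave density on $\mathbb R$ satisfies $h(f)\le1-\ln\|f\|_\infty$ (Bobkov and Madiman, 2011). Thus $\|f\|_\infty\le1/(4\delta)$.

Let $u$ be the median of $X_i$. Each of the convex bodies $W\cap\{\pm(x_i-u)\ge\delta\}$ has at least a quarter of the volume of $W$. Label the current node $(P_i,u)$ and pass these two bodies to its children.

Starting from $V$, every body at depth $j$ has volume at least $4^{-j}\operatorname{vol}(V)$. It can therefore be split whenever $j\le d\log_4\big(\operatorname{vol}(V)^{1/d}/(4e\delta)\big)$. Any point of a leaf's body provides a witness for that leaf. Lemma A.1 now gives the stated depth. ∎

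## B Proof of Lemma 3.2

Put $\theta_j=(1-\kappa)^j\theta$. For $j\ge1$, let $W_j$ be the spectral subspace of $\rho$ for the interval $(\theta_j,\theta_{j-1}]$, and let $\rho_j$ be the restriction of $\rho$ to $W_j$.

Consider the observables $S=\bigoplus_jS_j$, with $S_j$ acting on $W_j$ and $S$ vanishing on the remaining space, that satisfy $\operatorname{Tr}(SB_i)=0$ for all $i$. They form a compact convex set containing $0$. Let $S$ be an extreme point.

Let $U_j\subseteq W_j$ be the spectral subspace of $S_j$ for $(-1,1)$, and put $f_j=\dim U_j$. The Hermitian matrices $X=\bigoplus_jX_j$, with $X_j$ supported on $U_j$, form a real vector space of dimension $\sum_jf_j^2$. If this exceeded $q$, some nonzero such $X$ would be orthogonal to every $B_i$. Then $S\pm aX$ would be feasible for small $a>0$, contradicting extremality. Hence $\sum_jf_j^2\le q$.

Using $\rho_j^{1/2}\succeq\theta_j^{1/2}I$ twice gives
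$$\operatorname{Tr}(S_j\rho_j^{1/2}S_j\rho_j^{1/2})\ge\theta_j\operatorname{Tr}S_j^2\ge\theta_j(\dim W_j-f_j)\ge(1-\kappa)\operatorname{Tr}\rho_j-\theta_jf_j.$$
We have $\sum_j\operatorname{Tr}\rho_j=1-w$ and $\sum_{j\ge1}\theta_j^2\le\theta^2/\kappa$. Summing over $j$ and applying Cauchy–Schwarz,
$$\operatorname{Tr}(S\rho^{1/2}S\rho^{1/2})\ge(1-\kappa)(1-w)-\theta\sqrt{q/\kappa}\ge1-w-\kappa-\theta\sqrt{q/\kappa}.\qquad∎$$

## C Proof of Theorem 3.3

**Parameters.** Put $\kappa=\sqrt{\ln L/L}$, so that the right side of (2) is $(1-14\kappa)L$. We may assume $\kappa\le1/14$, since otherwise no $\xi$ satisfies (2). In particular $L\ge196$. Define
$$p=1+\kappa,\qquad b=\Big\lceil\frac{\sqrt{m+1}}r\Big\rceil,\qquad M=\Big\lfloor\frac Nb\Big\rfloor,\qquad\theta=\frac{\kappa^{3/2}}{\sqrt{m+1}}.$$
Since $b\le2\sqrt{m+1}/\min\{r,\sqrt m\}$,
$$\frac Nb\ge\frac{e^Lm}{2\sqrt{m+1}}\ge\frac{e^L\sqrt{m+1}}4\ge1.$$
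Therefore $M\ge N/(2b)$, and
$$M\theta\ge e^L\kappa^{3/2}/8.\tag{3}$$

**The invariant.** Start from $\rho_0=I/M$ on $\mathbb C^M$. Along every prefix that fits the budget (2), we construct observables $S_t=S_t(\xi_1,\dots,\xi_{t-1})$ and states $\rho_t=\rho_t(\xi_1,\dots,\xi_t)$ such that
$$\operatorname{Tr}(S_i\rho_t)=\xi_i\quad(i\le t),\qquad\operatorname{Tr}\rho_t^p\le M^{-\kappa}\exp\Big(\frac\kappa{1-13\kappa}\sum_{i\le t}J(\xi_i)\Big).\tag{4}$$
This holds for $t=0$. After a prefix that exceeds the budget, set all further observables to $0$.

**Choosing the observable.** Suppose (4) holds at time $t-1$, and write $\rho=\rho_{t-1}$. Since $1-14\kappa\le(1-13\kappa)(1-\kappa)$, we have $\operatorname{Tr}\rho^p\le M^{-\kappa}e^{\kappa(1-\kappa)L}$. By (3), the sum $w$ of the eigenvalues of $\rho$ above $\theta$ satisfies
$$w\le\theta^{-\kappa}\operatorname{Tr}\rho^p\le(8\kappa^{-3/2})^\kappa e^{-\kappa^2L}\le\frac2L\le\kappa.$$
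Here we used $e^{-\kappa^2L}=1/L$, and $(8\kappa^{-3/2})^\kappa\le2$ for $\kappa\le1/14$.

Apply Lemma 3.2 to the $t+1\le m+1$ matrices
$$\rho,\qquad\rho^p,\qquad\rho^{1/2}S_i\rho^{1/2}\quad(i<t).$$
Because $\theta\sqrt{(m+1)/\kappa}=\kappa$, it yields an observable $S_t$ orthogonal to all of them with
$$\beta:=\operatorname{Tr}(S_t\rho^{1/2}S_t\rho^{1/2})\ge1-3\kappa.$$

**Updating the state.** Given $\xi_t$, put $s=\xi_t/\beta$, so that $|s|\le7/11$. Define
$$\rho_t=\rho^{1/2}(I+sS_t)\rho^{1/2}\succeq0.$$
Orthogonality to $\rho$ gives $\operatorname{Tr}\rho_t=1$ and $\operatorname{Tr}(S_t\rho_t)=s\beta=\xi_t$. Orthogonality to $\rho^{1/2}S_i\rho^{1/2}$ gives $\operatorname{Tr}(S_i\rho_t)=\operatorname{Tr}(S_i\rho)=\xi_i$ for $i<t$. This is the first part of (4).

**Bounding the potential.** The Lieb–Thirring inequality states that $\operatorname{Tr}(Y^{1/2}XY^{1/2})^p\le\operatorname{Tr}(Y^pX^p)$ for $X,Y\succeq0$ and $p\ge1$ (see Araki, 1990). By convexity, for $|x|\le1$,
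$$(1+sx)^p\le\frac{(1+s)^p+(1-s)^p}2+x\,\frac{(1+s)^p-(1-s)^p}2.$$
Apply this to the spectrum of $S_t$ and use $\operatorname{Tr}(\rho^pS_t)=0$. We obtain
$$\operatorname{Tr}\rho_t^p\le\operatorname{Tr}\big(\rho^p(I+sS_t)^p\big)\le\frac{(1+s)^p+(1-s)^p}2\,\operatorname{Tr}\rho^p.$$
For $j\ge1$,
$$\binom p{2j}=\frac{p\kappa\prod_{i=1}^{2j-2}(i-\kappa)}{(2j)!}\le\frac{p\kappa}{2j(2j-1)}.$$
So the factor multiplying $\operatorname{Tr}\rho^p$ is at most $1+p\kappa J(s)\le e^{p\kappa J(s)}$.

On $(0,1/\sqrt2]$ we have $zJ'(z)=z\operatorname{artanh}z\le2z^2\le4J(z)$, so $J(z)/z^4$ is nonincreasing there. Since $|s|\le|\xi_t|/(1-3\kappa)\le7/11$,
$$pJ(s)\le\frac{1+\kappa}{(1-3\kappa)^4}J(\xi_t)\le\frac{J(\xi_t)}{1-13\kappa}.$$
This proves the second part of (4) and completes the induction.

**Reducing the rank.** By Lemma 2.1(a), we may replace $\rho_m$ by a state of rank at most $\sqrt{m+1}\le br$ with the same expectations of $S_1,\dots,S_m$. Lemma 2.1(b) then provides $\rho_\xi\in\mathcal C_{N,r}$ for the observables $A_t=\hat S_t$. These depend only on $\xi_1,\dots,\xi_{t-1}$. ∎

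## D Proof of Theorem 4.1

We use the Golden–Thompson inequality, $\operatorname{Tr}e^{X+Y}\le\operatorname{Tr}(e^Xe^Y)$ for Hermitian $X,Y$. We also use the bounds
$$\ln\dim\operatorname{Sym}^k(\mathbb C^a)\le\ln\binom{a+k}k\le\min\Big\{k\ln\Big(e+\frac{ea}k\Big),\ a\ln\Big(e+\frac{ek}a\Big)\Big\}.\tag{5}$$

**Lemma D.1.** *Suppose $\mathcal C_{N,r}$ $\delta$-shatters a tree of depth $m$, and let $r'=\min\{r,\lfloor\sqrt{m+1}\rfloor\}$. Then, for every integer $k\ge1$,*
$$m\le2\Big(1+\frac1{k\delta^2}\Big)\ln\binom{Nr'+k}k.$$

*Proof.* By Lemma 2.1(a) and purification, we may take the witnesses to be unit vectors $\psi_\epsilon\in\mathbb C^N\otimes\mathbb C^{r'}$. Put $\lambda=\delta/(1+k\delta^2)$. On $\mathcal S=\operatorname{Sym}^k(\mathbb C^N\otimes\mathbb C^{r'})$ define
$$Y_t=\lambda\sum_{i=1}^k\big((A_t\otimes I)^{(i)}-u_t\big),$$
where the superscript indicates the tensor factor. The sum commutes with permutations, so it preserves $\mathcal S$.

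The function $\phi(z)=\ln(1+\tanh z)=z-\ln\cosh z$ is increasing and satisfies $\phi(z)\ge z-z^2/2$. Put $H_t=\sum_{j\le t}\phi(\epsilon_jY_j)$. For a uniformly random path, Golden–Thompson gives
$$\mathbb E_{\epsilon_t}\operatorname{Tr}e^{H_t}\le\mathbb E_{\epsilon_t}\operatorname{Tr}\big(e^{H_{t-1}}(I+\epsilon_t\tanh Y_t)\big)=\operatorname{Tr}e^{H_{t-1}}.$$
Hence some path has $\operatorname{Tr}e^{H_m}\le\dim\mathcal S$. Fix it, and let $\Psi=\psi_\epsilon^{\otimes k}\in\mathcal S$.

The outcome of measuring $\epsilon_tY_t$ in $\Psi$ has mean at least $\lambda k\delta$ and variance at most $\lambda^2k$. Shifting this outcome down to mean exactly $\lambda k\delta$ can only decrease the expectation of $\phi$. Thus
$$\langle\Psi|\phi(\epsilon_tY_t)|\Psi\rangle\ge\lambda k\delta-\frac{\lambda^2}2(k+k^2\delta^2)=\frac{k\delta^2}{2(1+k\delta^2)}.$$
Sum over $t$ and use $\langle\Psi|H_m|\Psi\rangle\le\ln\operatorname{Tr}e^{H_m}\le\ln\dim\mathcal S$. ∎

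The next estimate converts the budget (2) into a convenient form.

**Lemma D.2.** *Let $L=L(x)\ge3$ satisfy $L>256\ln L$, and let $1\le m\le3xL$. Then Theorem 3.3 applies at depth $m$, with budget at least $L-15\sqrt{L\ln L}$.*

*Proof.* The hypotheses force $L>1900$. By (1), $L(m)\ge L-\ln(3L)\ge1000$. The function $z-14\sqrt{z\ln z}$ increases for $z\ge1000$, and $\ln(3L)\le\sqrt{L\ln L}$. ∎

For the rest of this appendix, write $K=\delta^{-2}\ge4$ and $L=L(K)$.

**Upper bound in (b).** Let a shattered tree have depth $m=xK$. We may assume $x\ge1$. Take $k=\lceil K/L\rceil$ in Lemma D.1. Since $r'\le\sqrt{2x}\min\{r,\sqrt K\}$, we have $Nr'/k\le\sqrt{2x}\,Le^L$. By (5),
$$x\le2\big(1+L^{-1}+\delta^2\big)\big(L+\ln L+\tfrac12\ln x+3\big).$$
This first gives $x=O(L)$. Substituting back gives $x\le2L(1+O(\delta^2+\ln L/L))$.

**Lower bound in (b).** Put $\zeta=16(\delta^2+\sqrt{\ln L/L})$. There is nothing to prove if $\zeta\ge1$. Otherwise Lemma D.2 applies to $m=\lceil2KL(1-\zeta)\rceil$, and
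$$mJ(\delta)\le L(1-\zeta+\delta^2)+1\le L-15\sqrt{L\ln L}.$$
Theorem 3.3 with $\xi_t=\pm\delta$ gives $\operatorname{sfat}_\delta(N,r)\ge m$.

**Upper bound in (a).** Take $k=\lceil K\rceil$ in Lemma D.1 and use $r'\le r$. Apply the first bound of (5) when $K\le D$ and the second when $K\ge D$.

**Lower bound in (a).** Let $C_1$ be a large constant. If $K\le D/C_1$, then $L\ge\frac12\ln(D/K)$ is large by (1). The depth $m=\lceil KL/2\rceil$ has $mJ(\delta)\le L/2+1$, which fits the budget of Lemma D.2. Hence $\operatorname{sfat}_\delta(N,r)\ge\frac14K\ln(D/K)$.

Now let $K>D/C_1$. If $D\ge4C_1$, monotonicity in $\delta$ and the case $K=D/C_1$ give $\operatorname{sfat}_\delta(N,r)\ge cD$. If $D<4C_1$, the same bound follows from $\operatorname{sfat}_\delta(N,r)\ge1$. This suffices for $K\le D$, where $K\ln(eD/K)\le D$. For $K\ge D$, combining it with Theorem 3.1 gives $\Omega(D\ln(eK/D))$. ∎

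## E Proof of Theorem 5.1

### E.1 Upper bounds

**Lemma E.1.** *For every integer $k\ge1$, some deterministic learner has regret against $\mathcal C_{N,r}$ at most*
$$\frac12\ln\binom{Nr+k}k+\frac T{4k}$$
*on every sequence. In the commit-first variant, the same holds with the coefficient $\frac12$ replaced by $2$.*

*Proof.* On $\mathcal S=\operatorname{Sym}^k(\mathbb C^N\otimes\mathbb C^r)$ put
$$\bar E_t=\frac1k\sum_{i=1}^k(E_t\otimes I)^{(i)},\qquad H_t=-\lambda\sum_{j\le t}(\bar E_j-y_j)^2,\qquad\sigma_t=\frac{e^{H_{t-1}}}{\operatorname{Tr}e^{H_{t-1}}}.$$
Let $Z$ be distributed as the outcome of measuring $\bar E_t$ in $\sigma_t$. It lies between the extreme eigenvalues of $E_t$. The learner chooses $\hat y_t$ so that
$$\mathbb Ee^{-\lambda(Z-y)^2}\le e^{-\lambda(\hat y_t-y)^2}\qquad\text{for all }y\in[0,1].\tag{6}$$

For $\lambda=2$, such a number exists for every $[0,1]$-valued $Z$. This is the mixability of the squared loss (Vovk, 2001). Taking $y=0$ and $y=1$ in (6) shows that $\hat y_t$ lies between the extreme eigenvalues of $E_t$, so some state realizes it.

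For $\lambda=1/2$, concavity of $e^{-z^2/2}$ on $[-1,1]$ allows the choice $\hat y_t=\mathbb EZ=\operatorname{Tr}(E_t\omega_t)$. Here $\omega_t$ is the marginal of $\sigma_t$ on one copy of $\mathbb C^N$, and it does not depend on $E_t$.

In both cases, Golden–Thompson and (6) give $\operatorname{Tr}e^{H_t}\le e^{-\lambda(\hat y_t-y_t)^2}\operatorname{Tr}e^{H_{t-1}}$. Let $\psi$ purify $\rho\in\mathcal C_{N,r}$, and put $\Psi=\psi^{\otimes k}$. Since $\ln\operatorname{Tr}e^{H_T}\ge\langle\Psi|H_T|\Psi\rangle$,
$$\sum_t(\hat y_t-y_t)^2\le\frac{\ln\dim\mathcal S}\lambda+\sum_t\langle\Psi|(\bar E_t-y_t)^2|\Psi\rangle.$$
In the state $\Psi$, the operator $\bar E_t$ has mean $\operatorname{Tr}(E_t\rho)$ and variance at most $1/(4k)$. This proves the lemma. ∎

Lemma 2.1(a) would reduce the comparator's rank to about $\sqrt T$. The leading constant requires rank about $T^{1/4}$, which we reach by random rounding.

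**Lemma E.2.** *For every state $\rho$ and integer $s\ge1$, there is a random state $\tilde\rho$ of rank at most $2s$ such that $\mathbb E\tilde\rho=\rho$ and $\operatorname{Var}\operatorname{Tr}(E\tilde\rho)\le s^{-2}$ for every measurement $E$.*

*Proof.* Write $\rho=\sum_ip_i|i\rangle\langle i|$ with $p_1\ge p_2\ge\cdots$. With independent uniform complex phases $z_{a,i}$, put
$$|w_a\rangle=\sum_{i>s}z_{a,i}\sqrt{p_i}\,|i\rangle,\qquad\tilde\rho=\sum_{i\le s}p_i|i\rangle\langle i|+\frac1s\sum_{a=1}^s|w_a\rangle\langle w_a|.$$
This is a state of rank at most $2s$, with mean $\rho$. The random variables $\bar z_{a,i}z_{a,j}$ with $i\ne j$ are orthonormal, and $p_j\le1/s$ for $j>s$. Hence
$$\operatorname{Var}\langle w_a|E|w_a\rangle=\sum_{\substack{i,j>s\\ i\ne j}}p_ip_j|E_{ij}|^2\le\frac1s\sum_ip_i(E^2)_{ii}\le\frac1s.$$
Averaging $s$ independent terms divides this variance by $s$. ∎

**Upper bound in (b).** Let $s=\lceil T^{1/4}\rceil$ and $r'=\min\{r,2s\}$. By Lemma E.2, on every sequence the best loss in $\mathcal C_{N,r'}$ exceeds the best loss in $\mathcal C_{N,r}$ by at most $T/s^2\le\sqrt T$. Run the learner of Lemma E.1 with rank $r'$ and $k=\lceil\sqrt{T/(2L)}\rceil$. Since $Nr'/k\le4\sqrt{2L}\,e^L$, bound (5) gives
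$$\mathcal V_T\le\frac k2\big(L+O(\ln L)\big)+\frac T{4k}+\sqrt T=(1+o(1))\sqrt{TL/2}.$$

**Upper bound in (a).** The regret never exceeds $T$. If $T\le D^2$ and $\Lambda=\ln(eD^2/T)$ is less than $T$, take $k=\lceil\sqrt{T/\Lambda}\rceil$. Then $D/k\le\sqrt{\Lambda e^\Lambda}$, so Lemma E.1 and (5) give $O(\sqrt{T\Lambda})$. If $T\ge D^2$, take $k=\lceil T/D\rceil$ to obtain $O(D\ln(eT/D^2))$.

### E.2 Lower bounds

The arguments below apply to arbitrary randomized real predictions, so they cover both orders of play.

**Lower bound in (b).** Fix $0<\zeta<1/2$, and put
$$\ell=\lceil\sqrt T/L\rceil,\qquad m=\lfloor T/\ell\rfloor,\qquad\gamma=(1-\zeta)\sqrt{2L/T}.$$
Then $\gamma\ell\to0$, $m\ell=(1-o(1))T$ and $m\le L\sqrt T$. By Lemma D.2, the Reflection tree of depth $m$ has budget at least $(1-o(1))L$.

The labels are $y_t=(1+\epsilon_t)/2$, with independent uniform signs $\epsilon_t$. Every learner therefore has expected loss at least $T/4$.

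Divide the first $m\ell$ rounds into $m$ blocks of length $\ell$. Let $Z_j$ be the sum of the signs in block $j$, and put $\xi_j=\gamma Z_j$. Then $|\xi_j|\le\gamma\ell=o(1)$. Throughout block $j$, the adversary presents
$$E=\tfrac12\big(I+A_j(\xi_1,\dots,\xi_{j-1})\big).$$
In any remaining rounds it presents $I/2$.

The sum $Q=\sum_jZ_j^2$ has mean $m\ell$ and variance at most $2T\ell$. So $|Q-m\ell|\le\zeta T$ except with probability at most $2\ell/(\zeta^2T)$. When this inequality holds,
$$\sum_jJ(\xi_j)\le(1+o(1))\frac{\gamma^2Q}2\le(1+o(1))(1-\zeta)^2(1+\zeta)L,$$
which eventually fits the budget. The state $\rho_\xi$ of Theorem 3.3 then predicts $(1+\xi_j)/2$ in block $j$. Its total loss is
$$\frac T4-\Big(\frac\gamma2-\frac{\gamma^2\ell}4\Big)Q\le\frac T4-\big((1-\zeta)^2-o(1)\big)\sqrt{TL/2}.$$

On the exceptional event, the best comparator has loss at most $T$. This changes the expectation by at most $2\ell/\zeta^2=o(\sqrt{TL})$. Letting $\zeta\to0$ proves (b).

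**Lower bound in (a), short horizons.** By (b), there is a constant $C_2\ge1$ such that $\mathcal V_T\ge\frac12\sqrt{TL}$ whenever $L\ge C_2$ and $T\ge C_2L$. Put $C_3=e^{4C_2}$, and suppose $T\le D^2/C_3$. By (1), $L\ge\frac14\ln(D^2/T)\ge C_2$. This settles the case $T\ge C_2L$.

Otherwise $T<C_2\ln N$. Measure $\min\{T,\lfloor\log_2N\rfloor\}$ distinct qubits in the computational basis, with independent uniform binary labels. Use $E_t=0$ and $y_t=0$ afterwards. One basis state has zero loss, while the learner's expected loss is at least $1/4$ per measured qubit. Thus $\mathcal V_T=\Omega(T)$.

The same padding shows that $\mathcal V_T$ is nondecreasing in $T$, and the same example gives $\mathcal V_1\ge1/4$. Applying these facts at the horizon $\max\{1,\lfloor D^2/C_3\rfloor\}$ yields
$$\mathcal V_T\ge cD\qquad\text{for all }T>D^2/C_3.\tag{7}$$
This completes the range $T\le D^2$.

**Lower bound in (a), long horizons.** Let $T\ge D^2$. Take $d$, $P_i$ and $V$ from Lemma A.1, and draw $X$ uniformly from $V$. Present each measurement $I/2+P_i/4$ for $\ell=\lfloor T/d\rfloor$ rounds, and pad as before. Given $X$, the labels in these rounds are independent Bernoulli variables with mean $\mu_t=1/2+X_i/4\in[1/4,3/4]$.

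Put $\bar\mu_t=\mathbb E[\mu_t\mid y_1,\dots,y_{t-1}]$. Compare the learner with a state whose expectation vector is $X$. The expected regret is at least
$$\sum_t\mathbb E(\mu_t-\bar\mu_t)^2\ge\frac3{16}\sum_t\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(\mu_t)\,\|\,\mathrm{Ber}(\bar\mu_t)\big)=\frac3{16}\,I(X;y).$$
The inequality uses $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$, and the equality is the chain rule for mutual information.

Let $\bar y_i$ be the average label for the $i$-th measurement. Then $4\bar y_i-2$ estimates $X_i$ with mean squared error at most $4/\ell$. Gaussians maximize entropy for a given second moment, so
$$I(X;y)=h(X)-h(X\mid y)\ge\ln\operatorname{vol}(V)-\frac d2\ln\frac{8\pi e}\ell\ge\frac d2\ln\frac{cT}{D^2}.$$
Together with (7), this gives $\mathcal V_T=\Omega(D\ln(eT/D^2))$. ∎

## F Proof of Corollary 5.2

The sequential statement follows from Theorem 4.1. For the other statement we use the following theorem of Bansal, Jiang and Meka (2023). If $m$ real symmetric matrices have norm at most $1$ and rank at most $m/\log^3m$, then some signed sum of them has norm at most $C\sqrt m$.

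A Hermitian $N\times N$ matrix acts as a real symmetric matrix on $\mathbb R^{2N}$ with the same norm. The theorem therefore applies to any $m$ observables once $2N\le m/\log^3m$.

Suppose that a fixed list $A_1,\dots,A_m$ of this length is $\delta$-shattered with fixed thresholds. Let $\epsilon$ be the signs provided by the theorem. Adding the shattering inequalities for $\epsilon$ and $-\epsilon$ cancels the thresholds and gives
$$2m\delta\le\operatorname{Tr}\Big(\sum_i\epsilon_iA_i\,(\rho_\epsilon-\rho_{-\epsilon})\Big)\le2C\sqrt m.$$
So every shattered list satisfies either $m\le C^2/\delta^2$ or $m/\log^3m<2N$. It follows that
$$\operatorname{fat}_\delta(N,N)=O\big(\delta^{-2}+N\ln^3N\big).$$
For fixed $\eta<2$, the term $\delta^{-2}=N^{2/\eta}$ dominates. ∎
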